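\documentclass[a4paper,twoside,reqno,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Rpd}{\R_{{\rm sym},+}^{q\times q}}

\begin{document}

\title{A Short Proof of Coercivity and Uniqueness\\ for $M$-Functionals of Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen and Tyler (2016) determined exactly when the objective function of a monotone $M$-functional of scatter is geodesically coercive, and they showed that its minimizer is then unique under a mild extra assumption. Their proof computes the asymptotic slope of the objective function along every geodesic ray. We prove the same theorem, in full generality, by a direct estimate. A pointwise inequality, which expresses that certain intervals are disjoint, reduces the problem from positive definite matrices to orthogonal projections. For projections, Fatou's lemma suffices. Uniqueness follows from the equality case of the Cauchy--Schwarz inequality, by one argument for the $t$-type, Huber-type and distribution-free functionals. The same two inequalities also give the known criteria for strict geodesic convexity and for coercivity under two scale-invariant penalties.
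\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:Introduction}

The $M$-estimators of scatter \cite{Maronna,Huber,Tyler} are standard substitutes for the sample covariance matrix when the data have heavy tails. They minimize an objective function over the positive definite matrices, so one has to know that a minimizer exists and is unique. This depends on how much mass the underlying distribution puts on linear subspaces. The relevant condition goes back to \cite{Tyler,KT} for finite samples. For arbitrary distributions, and for loss functions which need not be differentiable, the answer is Theorem~4.4 of D\"umbgen and Tyler \cite{DT}. That is their main result on existence and uniqueness, and it is restated as Theorem~\ref{thm:main} below. For the distribution-free functional, existence amounts to putting a distribution into radial isotropic position, cf.\ \cite{Forster,Klartag}.

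The proofs of coercivity known to us follow two routes. The first takes a degenerating sequence of matrices, passes to a convergent sequence of eigenbases and splits the sample space along the limiting flag of subspaces. It was used in \cite{KT} for samples. Dudley, Sidenko and Wang \cite[Theorem~3]{DSW} carry it out for general distributions and a narrower class of loss functions, by a downward induction over the flag. The second route rests on geodesic convexity \cite{AMR,Wiesel,ZWG} and is taken in \cite{DPS,DT}. In \cite{DT} one first proves convexity (Theorem~4.2) and reduces coercivity to positivity of asymptotic slopes (Lemma~3.15). These slopes are then computed, again along a flag, and rearranged by a separate summation by parts in each of two settings (Proposition~4.3). Uniqueness is treated in three cases.

The purpose of this paper is to give a proof without this machinery. Our coercivity argument involves no geodesics, no limiting eigenbases, no partition of the sample space and no derivatives of the objective function. Its one new ingredient is Lemma~\ref{lem:slices}, a pointwise inequality with a proof of a few lines. Nothing is quoted from the literature on scatter functionals.

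The other ingredients have precedents. Summing over geometrically spaced level sets is the usual dyadic form of the layer-cake formula. Compactness and a telescoping over eigenvalues are combined, in a different way, in the work on Brascamp--Lieb constants in \cite[Section~5]{BCCT}. The test matrices for necessity are those of \cite{DT}. Lemma~\ref{lem:midpoint} is the midpoint form of the convexity found in \cite{AMR,Wiesel,ZWG}; see \cite{SH} for such midpoint arguments. Our uniqueness proof condenses that of \cite{DT} to a single case and keeps its idea of perturbing on one eigenspace.

Section~\ref{sec:Background} fixes the assumptions, Section~\ref{sec:Results} contains the statements, and the proofs are collected in Section~\ref{sec:Proofs}. The proof of the main theorem is Section~\ref{subsec:Proofs.main}.

\section{Background and Notation}
\label{sec:Background}

We write $\Rpd$ for the symmetric positive definite $q\times q$ matrices and $\M^{(q)}$ for those with determinant one. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\R_+ := (0,\infty)$ and $t^\pm := \max\{\pm t,0\}$. A function $f$ on $\Rpd$ or $\M^{(q)}$ is \textsl{geodesically coercive} (\textsl{g-coercive}) if $f(\Sigma)\to\infty$ as $\|\log\Sigma\|\to\infty$ within that set.

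Let $X$ be a random vector with distribution $Q$ on $\R^q$. Let $\rho:[0,\infty)\to\R$ be such that $t\mapsto\rho(e^t)$ is non-decreasing and convex. Put $\psi(0):=0$ and $\psi(s):=s\rho'(s\,+)$ for $s>0$. Then $\psi$ is non-negative and non-decreasing, and we set $a:=\psi(\infty)$. We always assume that
\[
	\Ex\psi(\lambda\|X\|^2) \ < \ \infty \quad\text{for all} \ \lambda\ge1 ,
\]
which is automatic if $a<\infty$. The objective function is
\[
	L_\rho(\Sigma,Q) \ := \ \Ex\bigl[\rho(X^\top\Sigma^{-1}X)-\rho(\|X\|^2)\bigr]+\log\det\Sigma ,
\]
and the two settings of \cite{DT} are as follows.

\paragraph{Setting 0.} $Q(\{0\})=0$ and $\rho(s)=q\log s$ on $\R_+$. Here $a=q$, and $L_\rho(\Sigma,Q)$ does not change when $\Sigma$ is multiplied by a positive number.

\paragraph{Setting 1.} $\psi(0\,+)=0$ and $q<a\le\infty$.

\bigskip

Since $\|\log\Sigma^{-1}\|=\|\log\Sigma\|$, we may work with $K=\Sigma^{-1}$ and
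\[
	F(K) \ := \ L_\rho(K^{-1},Q) \ = \ \Ex\delta_K(X)-\log\det K ,
\]
where $\delta_K(x):=\rho(x^\top Kx)-\rho(\|x\|^2)$. Note that $\delta_K(0)=0$.

The increments of $\rho$ are described by the measure $\mu(ds):=\psi(s)\,ds/s$ on $\R_+$. For $r,s>0$, intervals $J\subset\R_+$ and $\lambda\ge1$,
\begin{equation}
\label{eq:mu}
	\mu((r,s]) \ = \ (\rho(s)-\rho(r))^+
	\quad\text{and}\quad
	\mu(\lambda J) \ \ge \ \mu(J) ,
\end{equation}
where $(r,s]$ is empty if $s\le r$. The inequality holds because $\psi$ is non-decreasing. The identity shows that $\rho(s)/\log s\to a$ as $s\to\infty$. It also gives $|\delta_K(x)|\le\psi(\lambda\|x\|^2)\log\lambda$ if all eigenvalues of $K$ lie in $[1/\lambda,\lambda]$. Hence $F$ is finite and, by dominated convergence, continuous.

\section{Coercivity and Uniqueness}
\label{sec:Results}

\subsection{Scatter functionals}
\label{subsec:Main}

\begin{Theorem}[D\"umbgen and Tyler]
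\label{thm:main}\strut

\noindent
\textbf{(a)} \ In Setting~1, g-coercivity of $L_\rho(\cdot,Q)$ on $\Rpd$ is equivalent to
\begin{equation}
\label{eq:cond1}
	Q(\V) \ < \ 1-\frac{q-\dim(\V)}{a}
	\quad\text{for all linear subspaces} \ \V\ne\R^q .
\end{equation}
If \eqref{eq:cond1} holds and $\psi$ is strictly increasing on $\{s\ge0:\psi(s)<a\}$, then there is exactly one minimizer.

\noindent
\textbf{(b)} \ In Setting~0, g-coercivity of $L_\rho(\cdot,Q)$ on $\M^{(q)}$ is equivalent to
\begin{equation}
\label{eq:cond0}
	Q(\V) \ < \ \frac{\dim(\V)}{q}
	\quad\text{for all linear subspaces} \ \V\ne\{0\},\R^q .
\end{equation}
If \eqref{eq:cond0} holds, then there is exactly one minimizer in $\M^{(q)}$.
\end{Theorem}

To treat both parts at once, let $\PP$ be the set of non-zero orthogonal projections on $\R^q$, with the identity $I_q$ removed in Setting~0. This set is compact. Taking $\V=\ker P$ turns both \eqref{eq:cond1} and \eqref{eq:cond0} into
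\begin{equation}
\label{eq:cond}
	a\,\Prob(PX\ne0) \ > \ \tr P \quad\text{for all} \ P\in\PP ,
\end{equation}
with the convention $\infty\cdot0:=0$.

The proof rests on two pointwise inequalities. For $c>0$ and an orthogonal projection $P$ let
\[
	g_c(P,x) \ := \ \rho\bigl(\max\{\|x\|^2,e^c\|Px\|^2\}\bigr)-\rho(\|x\|^2) \ \ge \ 0 .
\]
The first inequality bounds $\delta_K^+$ from below by a sum in which each term involves only one projection.

\begin{Lemma}[Slicing the spectrum]
\label{lem:slices}
Let $K\in\Rpd$ and $c>0$. For $n\ge1$ let $P_n$ be the orthogonal projection onto the span of the eigenvectors of $K$ with eigenvalue at least $e^{nc}$. Then
\[
	\delta_K(x)^+ \ \ge \ \sum_{n\ge1}g_c(P_n,x) \quad\text{for all} \ x\in\R^q .
\]
\end{Lemma}

\begin{Lemma}[Midpoints]
\label{lem:midpoint}
For $D\in\Rpd$ and $y\in\R^q\setminus\{0\}$,
\[
	\delta_D(y)+\delta_{D^{-1}}(y) \ \ge \ 0 .
\]
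Suppose that $\psi>0$ on $\R_+$. Then equality holds if, and only if, $Dy=\lambda y$ for some $\lambda>0$ and $\psi$ is constant on the open interval between $\lambda\|y\|^2$ and $\lambda^{-1}\|y\|^2$.
\end{Lemma}

\subsection{Convexity and regularization}
\label{subsec:Complements}

Two further results of \cite{DT} follow from these lemmas. Neither is needed for Theorem~\ref{thm:main}. In this subsection let $q\ge2$.

A function $f$ on $\Rpd$ or $\M^{(q)}$ is \textsl{(strictly) g-convex} if it is (strictly) convex along every curve $t\mapsto B\exp(tA)B^\top$ in that set, where $B$ is nonsingular and $A\ne0$ is symmetric. The first result is Theorem~4.2 of \cite{DT}, which extends results of \cite{ZWG,DPS}.

\begin{Corollary}[Geodesic convexity]
\label{cor:convexity}
The function $L_\rho(\cdot,Q)$ is g-convex.

\noindent
\textbf{(a)} \ If $\psi$ is strictly increasing, strict g-convexity fails precisely when $Q(\V)=1$ for a linear subspace $\V\ne\R^q$.

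\noindent
\textbf{(b)} \ If $\rho(s)=q\log s$ on $\R_+$, strict g-convexity on $\M^{(q)}$ fails precisely when $Q(\V\cup\W)=1$ for linear subspaces $\V,\W\ne\R^q$ with $\V\cap\W=\{0\}$.
\end{Corollary}

The second result concerns the scale-invariant penalties
\[
	\pi_0(\Sigma) := \log\tr\Sigma+\log\tr\Sigma^{-1} ,
	\qquad
	\pi_1(\Sigma) := q^{-1}\log\det\Sigma+\log\tr\Sigma^{-1} .
\]
It is derived from the slope formula in Section~4.2 of \cite{DT}. For samples, the case of $\pi_1$ appears in \cite{SBP}, and general penalties are studied in \cite{YT}.

\begin{Corollary}[Scale-invariant penalties]
\label{cor:penalties}
In Setting~0, let $\alpha>0$ and $k\in\{0,1\}$. Then $f:=L_\rho(\cdot,Q)+\alpha\pi_k$ is g-coercive on $\M^{(q)}$ if, and only if, all linear subspaces $\V\ne\{0\},\R^q$ satisfy
\[
	q\,Q(\V) \ < \ \begin{cases}
		\dim(\V)+\alpha & \text{if} \ k=0 , \\
		(1+\alpha/q)\dim(\V) & \text{if} \ k=1 .
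	\end{cases}
\]
In that case $f$ has exactly one minimizer in $\M^{(q)}$.
\end{Corollary}

\section{Proofs}
\label{sec:Proofs}

\subsection{Proofs for Section~\ref{subsec:Main}}
\label{subsec:Proofs.main}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slices}]
Both sides vanish at $x=0$, so let $x\ne0$. Since $e^{nc}\|P_nx\|^2$ exceeds neither $e^{nc}\|x\|^2$ nor $x^\top Kx$, the possibly empty intervals
\[
	J_n \ := \ \bigl(e^{(n-1)c}\|x\|^2,\ e^{nc}\|P_nx\|^2\bigr] , \quad n\ge1 ,
\]
are disjoint subsets of $(\|x\|^2,x^\top Kx]$. By \eqref{eq:mu},
\[
	\delta_K(x)^+ \ \ge \ \sum_{n\ge1}\mu(J_n)
	\ \ge \ \sum_{n\ge1}\mu(e^{-(n-1)c}J_n)
	\ = \ \sum_{n\ge1}g_c(P_n,x) . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:midpoint}]
Let $r:=y^\top Dy$ and $s:=y^\top D^{-1}y$. The Cauchy--Schwarz inequality for $D^{1/2}y$ and $D^{-1/2}y$ gives $\sqrt{rs}\ge\|y\|^2$, with equality exactly for eigenvectors of $D$. Convexity and monotonicity of $\rho(e^t)$ yield
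\[
	\rho(r)+\rho(s) \ \ge \ 2\rho(\sqrt{rs}) \ \ge \ 2\rho(\|y\|^2) .
\]
Equality in the first step means that $\rho(e^t)$ is affine between $\log r$ and $\log s$, that is, $\psi$ is constant strictly between $r$ and $s$. If $\psi>0$ on $\R_+$, then $\rho$ is strictly increasing there, so equality in the second step means that $Dy=\lambda y$ for some $\lambda$. In that case $r=\lambda\|y\|^2$ and $s=\lambda^{-1}\|y\|^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\textsl{Necessity of \eqref{eq:cond}.} Suppose that $P\in\PP$ violates \eqref{eq:cond}. For $t>0$ and $K=\exp(tP)=I_q+(e^t-1)P$ we have $\delta_K(x)\le at\,1_{[Px\ne0]}$, so
\begin{equation}
\label{eq:test}
	F(\exp(tP)) \ \le \ t\bigl(a\,\Prob(PX\ne0)-\tr P\bigr) .
\end{equation}
The right-hand side is at most $0$, so $F$ is not g-coercive. In Setting~0 we rescale these matrices to have determinant one. Their logarithms $t(P-q^{-1}\tr(P)I_q)$ are still unbounded, because $P\ne0,I_q$.

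\medskip\noindent
\textsl{Sufficiency of \eqref{eq:cond}.} First we show that for some $c>0$,
\begin{equation}
\label{eq:uniform}
	\Ex g_c(P,X) \ \ge \ (c+1)\tr P \quad\text{for all} \ P\in\PP .
\end{equation}
Otherwise there are $c_j\to\infty$ and $P^{(j)}\in\PP$ violating \eqref{eq:uniform}, and we may assume that $P^{(j)}\to P\in\PP$. If $Px\ne0$, then $g_{c_j}(P^{(j)},x)/c_j\to a$, because $\rho(s)/\log s\to a$. Fatou's lemma gives $a\,\Prob(PX\ne0)\le\tr P$, contrary to \eqref{eq:cond}.

Now let $K$ have eigenvalues $e^{\gamma_1},\ldots,e^{\gamma_q}$. In Setting~0, first rescale $K$ so that $\min_i\gamma_i=0$. Then in both settings each projection $P_n$ of Lemma~\ref{lem:slices} lies in $\PP\cup\{0\}$. Put $p:=\sum_i\gamma_i^+$ and $m:=\sum_i\gamma_i^-$. The lemma and \eqref{eq:uniform} give
\[
	\Ex\delta_K(X)^+ \ \ge \ (c+1)\sum_{n\ge1}\tr P_n
	\ = \ (c+1)\sum_{i=1}^q\lfloor\gamma_i^+/c\rfloor
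	\ \ge \ (c+1)(p/c-q) .
\]
Since $x^\top Kx\ge e^{-m}\|x\|^2$, we also have $\delta_K(x)^-\le\int_0^m\psi(e^{-t}\|x\|^2)\,dt$. With $\log\det K=p-m$ it follows that
\begin{equation}
\label{eq:lower}
	F(K) \ \ge \ \frac{p}{c}+\int_0^m\bigl(1-\Ex\psi(e^{-t}\|X\|^2)\bigr)\,dt-(c+1)q .
\end{equation}
In Setting~1 the integrand is bounded and tends to $1$ as $t\to\infty$, by dominated convergence. So $F(K)\to\infty$ as $p+m\to\infty$, and $p+m\ge\|\log K\|$. In Setting~0 we have $m=0$, while $p$ is at least the logarithm of the condition number of $K$. On $\M^{(q)}$ that number tends to infinity with $\|\log K\|$. Thus $F$ is g-coercive in both settings. Being continuous, it has a minimizer.

\medskip\noindent
\textsl{Uniqueness.} Under the hypotheses of either part, $\psi$ can be constant on a non-empty open interval only with value $a$. In particular, $\psi>0$ on $\R_+$.

Suppose that there are two different minimizers. By simultaneous diagonalization they can be written as $B^\top DB$ and $B^\top D^{-1}B$ with $B$ nonsingular and $D\in\Rpd\setminus\{I_q\}$. After swapping them if necessary, $D$ has an eigenvalue $\lambda<1$. The orthogonal projection $P$ onto its eigenspace belongs to $\PP$, since $\det D=1$ in Setting~0. The vector $Y:=BX$ also satisfies \eqref{eq:cond}, because $B$ preserves the dimensions of subspaces. Consider
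\[
	G(K) \ := \ F(B^\top KB)-F(B^\top B) \ = \ \Ex\delta_K(Y)-\log\det K .
\]
Both $D$ and $D^{-1}$ minimize $G$ over all of $\Rpd$; in Setting~0 this uses scale invariance. By Lemma~\ref{lem:midpoint},
\[
	0 \ = \ 2G(I_q) \ \ge \ 2\min G \ = \ \Ex\bigl[\delta_D(Y)+\delta_{D^{-1}}(Y)\bigr] \ \ge \ 0 .
\]
Hence $\min G=0$, and the equality case of the lemma applies. Almost surely, either $PY=0$, or else $PY=Y\ne0$ and $\psi=a$ on $(\lambda\|Y\|^2,\|Y\|^2)$. The second alternative has positive probability by \eqref{eq:cond}, so $a<\infty$. But then
\[
	G\bigl(I_q+(\lambda-1)P\bigr) \ = \ \bigl(a\,\Prob(PY\ne0)-\tr P\bigr)\log\lambda \ < \ 0 ,
\]
a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:Complements}}

\begin{proof}[\bf Proof of Corollary~\ref{cor:convexity}]
By continuity it suffices to examine midpoints. The inverses of two different points on one of the curves and of their midpoint are exactly the triples $C^\top DC$, $C^\top D^{-1}C$, $C^\top C$ with $C$ nonsingular and $D\in\Rpd\setminus\{I_q\}$. On $\M^{(q)}$ we have in addition $|\det C|=\det D=1$. By Lemma~\ref{lem:midpoint},
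\[
	F(C^\top DC)+F(C^\top D^{-1}C)-2F(C^\top C)
	\ = \ \Ex\bigl[\delta_D(CX)+\delta_{D^{-1}}(CX)\bigr] \ \ge \ 0 .
\]
In (a), equality means that $Q$ is concentrated on $\{x:DCx=Cx\}$. These sets are exactly the linear subspaces other than $\R^q$.

In (b), equality means that $CX$ lies almost surely in the union of the eigenspaces of $D$. There are at least two of them, and their union is contained in $E\cup E^\perp$ for any one eigenspace $E$. So we may take $\V=C^{-1}E$ and $\W=C^{-1}(E^\perp)$. Conversely, given $\V$ and $\W$, enlarge them to complementary non-zero subspaces. Choose $C$ so that $C\V\perp C\W$, and $D$ with these two eigenspaces, both scaled to have determinant of modulus one. Then equality holds.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:penalties}]
Put $b:=1+k\alpha/q$ and $w(P):=b\tr P-\alpha$. The stated condition says that $q\,\Prob(PX\ne0)>w(P)$ for all $P\in\PP$. Rescale $K$ so that its log-eigenvalues satisfy $0=\gamma_1\le\cdots\le\gamma_q$. Then $\delta_K\ge0$, $\tr K^{-1}\in[1,q]$ and $e^{-\gamma_q}\tr K\in[1,q]$. Hence, uniformly in $K$,
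\[
	f(K^{-1}) \ = \ \Ex\delta_K(X)-b\sum_{i=1}^q\gamma_i+\alpha\gamma_q+O(1) .
\]
For $K=\exp(tP)$ this is at most $t\bigl(q\,\Prob(PX\ne0)-w(P)\bigr)+O(1)$, as in \eqref{eq:test}. So the condition is necessary.

If it holds, the argument for \eqref{eq:uniform} yields a $c>0$ with $\Ex g_c(P,X)\ge c\,w(P)+1$ for all $P\in\PP$. The non-zero projections in Lemma~\ref{lem:slices} are $P_1,\ldots,P_N$ with $N=\lfloor\gamma_q/c\rfloor$, and $\sum_i\gamma_i=c\sum_n\tr P_n+O(1)$. Therefore
\[
	f(K^{-1}) \ \ge \ \sum_{n=1}^N\bigl(\Ex g_c(P_n,X)-c\,w(P_n)\bigr)+O(1) \ \ge \ \gamma_q/c+O(1) ,
\]
which is g-coercivity on $\M^{(q)}$.

Finally, the Cauchy--Schwarz inequality for $D^{1/2}C$ and $D^{-1/2}C$ gives
\[
	\tr(C^\top DC)\,\tr(C^\top D^{-1}C) \ > \ \bigl(\tr(C^\top C)\bigr)^2
\]
whenever $C$ is nonsingular and $D\in\Rpd$ is not a multiple of $I_q$. Thus $\log\tr\Sigma$ and $\log\tr\Sigma^{-1}$ are strictly g-convex on $\M^{(q)}$. By Corollary~\ref{cor:convexity} so is $f$, and its minimizer is unique.
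\end{proof}

\end{document}
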